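# THE AUXILIARY PRINCIPLE METHOD BEYOND COCOERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noor's convergence theorem for the auxiliary principle method assumes a cocoercive operator. We replace this hypothesis by a strictly weaker one, *mean cocoercivity*, without changing the algorithm or shortening the step. For a solvable problem with a Lipschitz, mean cocoercive operator, the iterates are bounded and their weak cluster points are solutions. The whole sequence converges weakly if the derivative of the auxiliary function is weakly sequentially continuous, as it is in finite dimensions. We also prove a converse for monotone operators that are polynomial, or real analytic in finite dimensions. For these, mean cocoercivity on bounded sets is necessary and sufficient for every bounded set to admit a step that works for all problems posed in it. It is also equivalent to a disc condition on the numerical range of the derivative.

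*Mathematics subject classification:* 49J40, 90C33, 47H05, 47A12.

*Key words and phrases:* Variational-like inequalities, auxiliary principle, cocoercivity, numerical range, merit functions.

## 1. Introduction

The auxiliary principle reduces a variational inequality to a sequence of strongly convex minimization problems, each requiring one value of the operator $T$. Cohen [5] proved convergence for strongly monotone Lipschitz operators, and Zhu and Marcotte [22] for cocoercive ones. Noor [13, Theorem 3.2] stated the latter result for mixed variational-like inequalities with an additive, $\mu$-Lipschitz kernel $\eta$. His bound on the step is $\rho<2\alpha\beta/\mu^2$, where $\alpha$ is the cocoercivity constant and $\beta$ is the modulus of the auxiliary function. Monotonicity alone is not enough, as a rotation of the plane by a right angle shows. The usual remedy is to change the algorithm, for instance by an extragradient step [12].

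For the unchanged algorithm, weaker hypotheses were given by Renaud and Cohen [14], El Farouq [8], Zeng, Lin and Yao [21], and Bùi and Combettes [4, (1.1)]. These papers allow features that we do not treat, such as pseudomonotone operators or auxiliary functions that are not strongly convex. For an unconstrained problem with the Euclidean auxiliary function, however, their hypotheses still imply
$$\|Tu\|^2\leqslant C\langle Tu,u-z\rangle\quad\text{for each solution } z.$$
This excludes even the operator $T(x,y)=(x+y,-x)$.

In this paper we require the inequality that drives the classical proof only on average along closed polygons. Theorem 3.1 shows that this suffices for Lipschitz operators, for all $\rho<2\alpha\beta$. The new class contains the cocoercive operators, with the same constant. It also contains the operators of all strongly convex–concave saddle functions with Lipschitz gradient. Theorem 3.3 shows that, for monotone polynomial operators and for monotone analytic operators in finite dimensions, the condition on bounded sets cannot be weakened further. Section 4 gives estimates for the merit function of [13]. We work with $\eta(v,u)=v-u$, because Lemma 2.1 shows that the hypotheses of Noor's theorem allow no other kernel.

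Several ideas come from elsewhere. Sums over cycles appear in Rockafellar's cyclic monotonicity [16] and in the theory of dissipative systems [19], where Fourier tests like Theorem 2.1 are standard. We also use Glaeser's inequality [10] and a variant of the Bautin ideal argument [9]. Primal–dual gradient methods under one-sided strong convexity have long been studied for problems whose two variables are free or separately constrained, see [1, 6]. The role of affine constraints in the stability of continuous saddle dynamics was analyzed by Holding and Lestas [11].

## 2. Formulation and Basic Results

Throughout, $H\neq\{0\}$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $T:H\to H$. Derivatives are Fréchet derivatives.

We first determine the kernels admitted in [13, Theorem 3.2]. Inequality (2.1) below follows from the strong preinvexity assumed there. For a critique of other hypotheses in invexity theory, see [20].

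**LEMMA 2.1.** *Suppose that $\eta:H\times H\to H$ satisfies $\eta(u,v)=\eta(u,z)+\eta(z,v)$ and $\|\eta(v,u)\|\leqslant\mu\|v-u\|$ for all $u,v,z$. If a differentiable function $E:H\to\mathbb R$ and a constant $\beta>0$ satisfy*
$$E(v)-E(u)\geqslant\langle E'(u),\eta(v,u)\rangle+\tfrac\beta2\|v-u\|^2\quad\text{for all }u,v\in H,\tag{2.1}$$
*then $\eta(v,u)=v-u$.*

*Proof.* With $g=\eta(\cdot,0)$ we have $\eta(v,u)=g(v)-g(u)$. Adding (2.1) to the same inequality with $u,v$ exchanged gives
$$\|v-u\|\leqslant c\,\|E'(v)-E'(u)\|,\qquad c=\mu/\beta.\tag{2.2}$$
For $p\in H$, the function $E-\langle p,\cdot\rangle$ is continuous and, by (2.1), bounded below. Ekeland's principle [7] gives a minimizing sequence along which $E'$ tends to $p$. By (2.2) this sequence converges. Its limit $R(p)$ is a minimizer, so $E'(R(p))=p$. Thus $E'$ is bijective, with Lipschitz inverse $R$.

Put $k(p)=g(R(p))-R(p)-g(R(0))+R(0)$. This map is Lipschitz and $k(0)=0$. For $u=R(p)$ and $v=R(q)$, inequality (2.1) and the minimality of $v$ give
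$$\langle p,k(q)-k(p)\rangle\leqslant E(v)-E(u)-\langle p,v-u\rangle\leqslant\langle q-p,v-u\rangle\leqslant c\|q-p\|^2 .$$
Exchanging $p,q$ and using the Lipschitz continuity of $k$, we get $|\langle q,k(q)-k(p)\rangle|=O(\|q-p\|^2)$. Hence $f(p)=\langle p,k(p)\rangle$ is differentiable with $f'=k$. It follows that $f(tp)/t$ has derivative zero for $t>0$. It also tends to $0$ as $t\downarrow0$. So $f=0$ and $k=0$, and $g(u)-u$ is constant. ∎

In Noor's theorem, therefore, preinvexity is convexity, $\eta$-co-strong monotonicity is cocoercivity, and $\mu\geqslant1$.

A *cycle* is a finite sequence $x_0,\dots,x_{N-1}$, $N\geqslant1$, indexed modulo $N$.

**DEFINITION 2.1.** Let $\alpha>0$. On $K$, the operator $T$ is called

(i) *cocoercive* with constant $\alpha$ if $\langle Tx-Tz,x-z\rangle\geqslant\alpha\|Tx-Tz\|^2$ for all $x,z\in K$;

(ii) *mean cocoercive* with constant $\alpha$ if, for every $z\in K$ and every cycle in $K$,
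$$\sum_j\langle Tx_j-Tz,\,x_{j+1}-z\rangle\geqslant-\frac1{4\alpha}\sum_j\|x_{j+1}-x_j\|^2.\tag{2.3}$$

Whenever $z$ and $(x_j)$ are given, we write
$$h_j=x_j-z,\qquad e_j=Tx_j-Tz,\qquad d_j=\|x_{j+1}-x_j\|.$$

**REMARK 2.1.** Property (i) implies (ii) term by term, since
$$\langle e_j,h_{j+1}\rangle\geqslant\alpha\|e_j\|^2-\|e_j\|d_j\geqslant-d_j^2/(4\alpha).$$
The case $N=1$ of (2.3) says that $T$ is monotone on $K$. Mean cocoercivity is preserved by sums, and the numbers $1/\alpha$ add. Finally, applying (2.3) to the cycle $z,x_0,\dots,x_n$ gives, for any points $z,x_0,\dots,x_n$ of $K$,
$$\sum_{j<n}\langle e_j,h_{j+1}\rangle\geqslant-\frac1{4\alpha}\Big(\|h_0\|^2+\sum_{j<n}d_j^2+\|h_n\|^2\Big).\tag{2.4}$$

**DEFINITION 2.2.** Let $H_{\mathbb C}$ be the complexification of $H$, with inner product linear in the first argument. The *numerical range* of a bounded linear operator $A$ on $H$ is
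$$W(A)=\{\langle A\xi,\xi\rangle:\xi\in H_{\mathbb C},\ \|\xi\|=1\}.$$
For $\alpha>0$ we put
$$D_\alpha=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\geqslant\alpha|\zeta|^2\}=\{\zeta:|1-2\alpha\zeta|\leqslant1\}.$$

**THEOREM 2.1.** *A continuous affine operator $Tu=Au+b$ is mean cocoercive on $H$ with constant $\alpha$ if and only if $W(A)\subset D_\alpha$.*

*Proof.* Expand a cycle as $h_j=N^{-1/2}\sum_{\omega^N=1}\omega^j\xi_\omega$, with $\xi_\omega\in H_{\mathbb C}$. By Parseval's identity,
$$\sum_j\langle Ah_j,h_{j+1}\rangle=\sum_\omega\bar\omega\langle A\xi_\omega,\xi_\omega\rangle,\qquad\sum_jd_j^2=\sum_\omega|\omega-1|^2\|\xi_\omega\|^2 .$$
For $|\omega|=1$ and $\zeta\in\mathbb C$,
$$\operatorname{Re}(\bar\omega\zeta)+\frac{|\omega-1|^2}{4\alpha}=\frac{1-\operatorname{Re}\big(\bar\omega(1-2\alpha\zeta)\big)}{2\alpha}.\tag{2.5}$$
This is nonnegative when $\zeta\in D_\alpha$, which proves sufficiency.

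Conversely, let $\|\xi\|=1$ and $\omega^N=1$. Add the inequalities (2.3), with $z=0$, for the cycles $\operatorname{Re}(\omega^j\xi)$ and $\operatorname{Im}(\omega^j\xi)$. The result says that (2.5) is nonnegative at $\zeta=\langle A\xi,\xi\rangle$. Roots of unity are dense in the circle, so $|1-2\alpha\zeta|\leqslant1$. ∎

**EXAMPLE 2.1.** Let $A(x,y)=(x+y,-x)$ on $\mathbb R^2$. For a unit vector $\xi$, put $s=|\xi_1|^2$ and $\zeta=\langle A\xi,\xi\rangle$. Then $\operatorname{Re}\zeta=s$ and $|\zeta|^2\leqslant s^2+4s(1-s)\leqslant4s$. So $A$ is mean cocoercive with constant $1/4$. It is not cocoercive, since $\langle Au,u\rangle=0$ and $Au\neq0$ for $u=(0,1)$.

Adding $(0,\varepsilon y)$, with $\varepsilon>0$, gives a strongly monotone operator. Its cocoercivity constant is at most $\varepsilon$, while it is mean cocoercive with constant $1/(4+\varepsilon)$. Thus, even for cocoercive operators, the constant can improve by an arbitrarily large factor.

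**THEOREM 2.2.** *Let $H=H_1\times H_2$, and let $F:H\to\mathbb R$ have an $L$-Lipschitz gradient. Suppose that $F(x,y)$ is concave in $y$ and that $F(x,y)-\frac\nu2\|x\|^2$ is convex in $x$, where $0<\nu\leqslant L$. Then $T=(F_x,-F_y)$ is mean cocoercive on $H$ with constant $\alpha=\nu/(8L^2)$.*

*Proof.* Let $u=(x,y)$, $v=(x',y')$ and $q=\|F_y(x,y)-F_y(x,y')\|$. Recall that a convex function $f$ with $L$-Lipschitz gradient satisfies
$$f(b)\geqslant f(a)+\langle f'(a),b-a\rangle+\|f'(b)-f'(a)\|^2/(2L),$$
see [3, Theorem 18.15]. Apply this to $-F(x,\cdot)$ and add the strong convexity inequality for $F(\cdot,y)$. We obtain
$$F(x',y)-F(x,y')\geqslant\langle Tu,v-u\rangle+\tfrac\nu2\|x-x'\|^2+q^2/(2L).$$
Let $P,Q$ be the projections onto $H_1,H_2$, and put $h=u-v$, $e=Tu-Tv$. Exchanging $u,v$ and adding gives $\langle e,h\rangle\geqslant\nu\|Ph\|^2+q^2/(2L)$. Since $\|Qe\|\leqslant q+L\|Ph\|$,
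$$\|Qe\|^2+L^2\|Ph\|^2\leqslant2q^2+3L^2\|Ph\|^2\leqslant\langle e,h\rangle/(2\alpha).$$
For a cycle, summation by parts in the $H_1$ component now gives
$$\begin{aligned}\sum_j\langle e_j,h_{j+1}\rangle&=\sum_j\big(\langle e_j,h_j\rangle+\langle Qe_j,h_{j+1}-h_j\rangle-\langle e_j-e_{j-1},Ph_j\rangle\big)\\&\geqslant\sum_j\big(2\alpha\|Qe_j\|^2-\|Qe_j\|d_j+2\alpha L^2\|Ph_j\|^2-L\|Ph_j\|d_{j-1}\big)\\&\geqslant-\frac1{8\alpha}\sum_j(d_j^2+d_{j-1}^2).\end{aligned}$$
This is (2.3). ∎

To test mean cocoercivity through the derivative, we use the following regularity property.

**ASSUMPTION 2.1.** The operator $T$ is monotone and differentiable on $H$. On each bounded set $U$, the derivative $T'$ is Lipschitz and there is a constant $\kappa$ such that
$$\langle T'(z)(x-z),x-z\rangle\leqslant\kappa\,\langle Tx-Tz,x-z\rangle\quad\text{for all }x,z\in U.\tag{2.6}$$

**LEMMA 2.2.** *A monotone operator $T$ satisfies Assumption 2.1 if it is a continuous polynomial, or if $\dim H<\infty$ and $T$ is real analytic.*

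*Proof.* Only (2.6) needs proof. For $y=(z,h)$ put $f(t,y)=\langle T'(z+th)h,h\rangle\geqslant0$. We must show that $f(0,y)\leqslant\kappa\int_0^1f(t,y)\,dt$ for $y$ in a bounded set. If $T$ is a polynomial, then $f(\cdot,y)$ is a polynomial of bounded degree, and the claim follows from the equivalence of norms in finite dimensions.

In the analytic case, fix $y_0$. The real analytic germs at $y_0$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. By Krull's intersection theorem, every ideal $I$ of this ring equals $\bigcap_q(I+\mathfrak m^q)$, see [17]. Let $I$ be generated by the germs of
$$f_P(y)=\int_0^1P(t)f(t,y)\,dt,\qquad P\text{ a real polynomial}.$$
The Taylor polynomials of degree less than $q$ of the functions $f_P$ at $y_0$ form a subspace of a finite-dimensional space, and this subspace is closed. Taking $P(t)=(k+1)(1-t)^k$ and letting $k\to\infty$, we see that it contains the Taylor polynomial of $f(0,\cdot)$. Hence $f(0,\cdot)\in I+\mathfrak m^q$ for every $q$, and so $f(0,\cdot)\in I$.

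Near $y_0$, therefore, $f(0,y)$ is a finite sum $\sum_ic_i(y)f_{P_i}(y)$ with bounded $c_i$. Since $|f_P(y)|\leqslant\max_{[0,1]}|P|\int_0^1f(t,y)\,dt$, the claim holds near $y_0$. Compactness completes the proof. ∎

**THEOREM 2.3.** *Let Assumption 2.1 hold and let $K$ be bounded. If $W(T'(z))\subset D_\gamma$ for some $\gamma>0$ and all $z\in K$, then $T$ is mean cocoercive on $K$.*

*Proof.* For $x\in K$, the function $f_x(y)=\langle Tx-Ty,x-y\rangle$ is nonnegative on $H$, and
$$-f_x'(y)=Tx-Ty+T'(y)^*(x-y).$$
Choose $\Lambda>0$, independent of $x\in K$, that bounds both the norm and the Lipschitz constant of $f_x'$ on $\{y:\operatorname{dist}(y,K)\leqslant1\}$. For $z\in K$,
$$0\leqslant f_x\big(z-f_x'(z)/\Lambda\big)\leqslant f_x(z)-\|f_x'(z)\|^2/(2\Lambda).$$

Fix $z\in K$ and a cycle in $K$. Put
$$A=T'(z),\qquad r_j=e_j+A^*h_j,\qquad m=\sum_j\langle e_j,h_j\rangle,\qquad\delta=\sum_jd_j^2 .$$
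The preceding inequality gives $\sum_j\|r_j\|^2\leqslant2\Lambda m$. By hypothesis, $|\langle A\xi,\xi\rangle|^2\leqslant\gamma^{-1}\|\xi\|^2\operatorname{Re}\langle A\xi,\xi\rangle$ for all $\xi\in H_{\mathbb C}$. The Fourier expansion of Theorem 2.1, the Cauchy–Schwarz inequality and (2.6) give
$$\begin{aligned}\Big|\sum_j\langle A(h_{j+1}-h_j),h_j\rangle\Big|&=\Big|\sum_\omega(\omega-1)\langle A\xi_\omega,\xi_\omega\rangle\Big|\\&\leqslant\Big(\frac\delta\gamma\sum_j\langle Ah_j,h_j\rangle\Big)^{1/2}\leqslant\sqrt{\kappa m\delta/\gamma}.\end{aligned}$$
With $c=\sqrt{2\Lambda}+\sqrt{\kappa/\gamma}$, we conclude that
$$\sum_j\langle e_j,h_{j+1}\rangle=m+\sum_j\langle r_j-A^*h_j,h_{j+1}-h_j\rangle\geqslant m-c\sqrt{m\delta}\geqslant-\frac{c^2}4\,\delta .$$
This is (2.3) with $\alpha=c^{-2}$. ∎

## 3. Iterative Methods

Let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\operatorname{dom}\varphi\subset K$. We seek $u\in\operatorname{dom}\varphi$ such that
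$$\langle Tu,v-u\rangle+\varphi(v)-\varphi(u)\geqslant0\quad\text{for all }v\in H.\tag{3.1}$$
The solution set is denoted by $S$. An *auxiliary function with modulus* $\beta>0$ is a differentiable function $E:H\to\mathbb R$ such that
$$B(v,u):=E(v)-E(u)-\langle E'(u),v-u\rangle\geqslant\tfrac\beta2\|v-u\|^2\quad\text{for all }u,v\in H.$$
The method is that of [13, 22].

**ALGORITHM 3.1.** Choose $\rho>0$ and $u_0\in K$. Given $u_n$, let $u_{n+1}$ be the unique minimizer of $w\mapsto\rho\langle Tu_n,w\rangle+\rho\varphi(w)+B(w,u_n)$. Equivalently, for all $v\in H$,
$$\langle E'(u_{n+1})-E'(u_n)+\rho Tu_n,v-u_{n+1}\rangle+\rho\varphi(v)-\rho\varphi(u_{n+1})\geqslant0.\tag{3.2}$$

**THEOREM 3.1.** *Let $T$ be $L$-Lipschitz and mean cocoercive on $K$ with constant $\alpha$. Let $E$ have modulus $\beta$, let $S\neq\emptyset$, and let $0<\rho<2\alpha\beta$. Put $\theta=\rho/(2\alpha\beta)$. Then:*

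(i) *For every $z\in S$ and every $n$,*
$$B(z,u_n)+\frac\beta2\sum_{j<n}\|u_{j+1}-u_j\|^2\leqslant\frac{1+\theta}{1-\theta}\,B(z,u_0).\tag{3.3}$$

(ii) *The sequence $(u_n)$ is bounded, and its weak cluster points belong to $S$.*

(iii) *$\sum_n\langle Tu_n-Tz,u_n-z\rangle<\infty$ for every $z\in S$.*

(iv) *If $E'$ is sequentially weak-to-weak continuous, or if $S$ is a singleton, then $(u_n)$ converges weakly to a solution. If $\dim H<\infty$, it converges to a solution for every $E$.*

*Proof.* Put $p_n=E'(u_n)$. For $v\in\operatorname{dom}\varphi$, inequality (3.2) and the definition of $B$ give
$$\begin{aligned}\rho\big(\langle Tu_n,u_{n+1}-v\rangle+\varphi(u_{n+1})-\varphi(v)\big)&\leqslant\langle p_n-p_{n+1},u_{n+1}-v\rangle\\&=B(v,u_n)-B(v,u_{n+1})-B(u_{n+1},u_n).\end{aligned}\tag{3.4}$$
Fix $z\in S$. Use the notation $h_n,e_n,d_n$ for the sequence $(u_n)$, and put $c_n=\langle e_n,h_{n+1}\rangle$. Since $\varphi(u_{n+1})-\varphi(z)\geqslant-\langle Tz,h_{n+1}\rangle$, we obtain
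$$\rho c_n\leqslant\langle p_n-p_{n+1},h_{n+1}\rangle\leqslant B(z,u_n)-B(z,u_{n+1})-\tfrac\beta2d_n^2.\tag{3.5}$$

(i) As $\rho/(4\alpha)=\theta\beta/2$, inequality (2.4) gives
$$\rho\sum_{j<n}c_j\geqslant-\theta\Big(B(z,u_0)+\frac\beta2\sum_{j<n}d_j^2+B(z,u_n)\Big).$$
Comparing this with the sum of (3.5) proves (3.3). Consequently $(u_n)$ is bounded, $\sum d_n^2<\infty$, and the partial sums of $\sum c_n$ are bounded above and below.

(ii) Choose $r>0$ such that $E(z+w)\leqslant E(z)+1$ for $\|w\|\leqslant r$. For such $w$,
$$0\leqslant B(z+w,u_n)\leqslant B(z,u_n)+1-\langle p_n,w\rangle .$$
So $(p_n)$ is bounded, and $M_v=\sup_nB(v,u_n)$ is finite for every $v$.

Suppose that $u_{n_k}\rightharpoonup x$. Since $d_n\to0$, also $u_{n_k+j}\rightharpoonup x$ for each fixed $j$. For $v\in\operatorname{dom}\varphi$, monotonicity gives
$$\langle Tu_n,u_{n+1}-v\rangle\geqslant\langle Tv,u_{n+1}-v\rangle-Ld_n\|u_{n+1}-v\|.$$
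Sum (3.4) over $n_k\leqslant n<n_k+J$ and let $k\to\infty$. By the weak lower semicontinuity of $\varphi$,
$$J\rho\big(\langle Tv,x-v\rangle+\varphi(x)-\varphi(v)\big)\leqslant M_v .$$
Thus $x\in\operatorname{dom}\varphi$. Since $J$ is arbitrary, the expression in parentheses is nonpositive. Take $v=x+t(w-x)$ with $w\in\operatorname{dom}\varphi$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. This gives $x\in S$.

(iii) Put $m_n=\langle e_n,h_n\rangle\geqslant0$. We compare the orbit with its even and odd subsequences by means of the identity
$$m_{n+1}=c_n+c_{n+1}-\langle e_n,h_{n+2}\rangle-\langle e_{n+1}-e_n,h_{n+2}-h_{n+1}\rangle .$$
The last term has absolute value at most $Ld_nd_{n+1}$, which is summable. Apply (2.4) to $u_0,u_2,u_4,\dots$ and to $u_1,u_3,u_5,\dots$, and note that $\|u_{n+2}-u_n\|^2\leqslant2d_n^2+2d_{n+1}^2$. It follows that the partial sums of $\sum\langle e_n,h_{n+2}\rangle$ are bounded below. Those of $\sum c_n$ are bounded above, so $\sum m_n<\infty$.

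(iv) The case of a unique solution follows from (ii). Suppose that $E'$ is sequentially weak-to-weak continuous. By (3.5), the numbers
$$\sigma_n=\langle p_n-p_{n+1},h_{n+1}\rangle-\rho c_n$$
are nonnegative and have bounded partial sums. With $q_n=p_n-\rho Tu_n$, we have
$$\langle q_n-q_{n+1},u_{n+1}-z\rangle=\sigma_n+\rho m_{n+1},$$
which is summable. The same is true for any other $z'\in S$. By subtraction, $\langle q_n,z-z'\rangle$ converges.

Now let $z,z'$ be weak cluster points of $(u_n)$. By (iii),
$$\begin{aligned}\langle Tu_n,z-z'\rangle&=\langle Tu_n,u_n-z'\rangle-\langle Tu_n,u_n-z\rangle\\&=\langle Tz',u_n-z'\rangle-\langle Tz,u_n-z\rangle+o(1).\end{aligned}$$
Computing the limit of $\langle q_n,z-z'\rangle$ along subsequences tending weakly to $z$ and to $z'$, we get
$$\langle E'(z)-\rho Tz',z-z'\rangle=\langle E'(z')-\rho Tz,z-z'\rangle .$$
Hence
$$\beta\|z-z'\|^2\leqslant\langle E'(z)-E'(z'),z-z'\rangle=-\rho\langle Tz-Tz',z-z'\rangle\leqslant0,$$
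and $z=z'$. In finite dimensions the hypothesis on $E'$ is automatic, because the derivative of a differentiable convex function is continuous. ∎

**REMARK 3.1.** (i) A cocoercive operator is Lipschitz. By Lemma 2.1 and Remark 2.1, Theorem 3.1 with $K=H$ therefore applies to the data of [13, Theorem 3.2], with every step allowed there. We have made explicit two tacit hypotheses of that theorem, the lower semicontinuity of $\varphi$ and the existence of a solution. In infinite dimensions its conclusion cannot mean convergence in norm, which fails already for $T=0$ and $E=\frac12\|\cdot\|^2$, see [2]. The alternatives in (iv) are the customary ones, compare [4, Theorem 2.8].

(ii) For the saddle operators of Theorem 2.2, every step $\rho<\beta\nu/(4L^2)$ is admissible. Both $\varphi$ and $E$ may couple the two variables. By (iii), the $H_1$ components converge in norm for every $E$.

We turn to necessity. Take $E=\frac12\|\cdot\|^2$, and let $\varphi$ be the indicator function of a closed convex set $C$ minus $\langle b,\cdot\rangle$. Algorithm 3.1 then becomes the projection method
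$$u_{n+1}=P_C\big(u_n-\rho(Tu_n-b)\big).\tag{3.6}$$

**THEOREM 3.2.** *Let $T$ be monotone and continuous on $H$ and differentiable at $z$. Let $\rho>0$ and $b=Tz$. Suppose that (3.6) converges from every point of $C$ whenever $C$ is a sufficiently small segment or planar disc centred at $z$. Then $W(T'(z))\subset D_{\rho/4}$.*

*Proof.* We may assume that $z=0$ and $Tz=0$. Let $V$ be a subspace of dimension one or two, with orthogonal projection $\Pi$. Put $A_V=\Pi T'(0)|_V$ and $M=I-\rho A_V$.

We claim that $M$ has an eigenvalue of modulus at most $1$. Otherwise there are a norm $|\cdot|$ on $V$ and $\lambda>1$ with $|Mu|\geqslant\lambda|u|$. The map $G(u)=u-\rho\Pi Tu$ then satisfies $|G(u)|>|u|$ for all $u\neq0$ in a small closed Euclidean ball $C$ of $V$ centred at $0$. Iteration (3.6) reads $u_{n+1}=P_CG(u_n)$. Its fixed points are the solutions of a continuous monotone variational inequality, so they form a convex set. Near $0$ we have $P_CG=G$. Thus $0$ is an isolated fixed point, and hence the only one.

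An orbit starting at $u_0\neq0$ never reaches $0$, since $P_C$ acts radially on $V$. Near $0$ it satisfies $|u_{n+1}|>|u_n|$. So it cannot converge, and the claim follows.

For $\dim V=1$, the claim and monotonicity give $0\leqslant\langle T'(0)e,e\rangle\leqslant2/\rho$ for every unit vector $e\in H$. This settles the case $\dim H=1$.

For $\dim V=2$, it follows that real eigenvalues of $M$ lie in $[-1,1]$. Nonreal eigenvalues have equal moduli, which are at most $1$ by the claim. In both cases $\det M\leqslant1$. In a suitable orthonormal basis, therefore,
$$A_V=\begin{pmatrix}a&k\\-k&c\end{pmatrix},\qquad0\leqslant a,c\leqslant\frac2\rho,\qquad k^2\leqslant\frac{a+c}\rho-ac .$$
Every unit vector $\xi\in H_{\mathbb C}$ lies in the complexification of such a plane. Put $s=|\xi_1|^2$, $t=|\xi_2|^2$ and $\zeta=\langle T'(0)\xi,\xi\rangle$. Then $s+t=1$, $\operatorname{Re}\zeta=as+ct$ and $|\operatorname{Im}\zeta|^2\leqslant4k^2st$. Hence
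$$\begin{aligned}|\zeta|^2&\leqslant(as-ct)^2+\frac4\rho(a+c)st\\&\leqslant\frac2\rho(as^2+ct^2)+\frac4\rho(a+c)st\leqslant\frac4\rho(as+ct)(s+t)=\frac4\rho\operatorname{Re}\zeta .\qquad∎\end{aligned}$$

We can now characterize the operators for which the method works.

**THEOREM 3.3.** *Let $T$ satisfy Assumption 2.1. In particular, $T$ may be any monotone continuous polynomial operator, or any monotone real analytic operator in finite dimensions. The following statements, in each of which $K$ ranges over all nonempty bounded closed convex sets, are equivalent.*

(a) *On every $K$, the operator $T$ is mean cocoercive with some constant.*

(b) *For every $K$ there is $\rho_K>0$ with the following property. Algorithm 3.1 converges weakly to a solution whenever $\operatorname{dom}\varphi\subset K$, $u_0\in K$, $E$ has modulus $\beta$ and a sequentially weak-to-weak continuous derivative, and $0<\rho<\beta\rho_K$.*

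(c) *For every $K$ there is $\rho>0$ such that (3.6) converges for all $b\in H$, all segments and planar discs $C\subset K$, and all $u_0\in C$.*

(d) *For every $K$ there is $\gamma>0$ such that $W(T'(z))\subset D_\gamma$ for all $z\in K$.*

*Proof.* Assume (a), and let $\operatorname{dom}\varphi\subset K$. The operator $T+\partial\varphi$ is maximal monotone with bounded domain, hence surjective [3]. So $S\neq\emptyset$. Since $T$ is Lipschitz on $K$, Theorem 3.1 gives (b).

Statement (c) is a special case of (b). If (c) holds, apply it to a ball containing $K$ in its interior. Theorem 3.2 then gives (d). Finally, (d) implies (a) by Theorem 2.3. ∎

For linear operators we also obtain the critical step up to a factor of two. In the next statement, the supremum of the empty set is $0$.

**COROLLARY 3.1.** *Let $A$ be a bounded monotone linear operator, and put $\alpha_A=\sup\{\alpha>0:W(A)\subset D_\alpha\}$. Let $\rho_A$ be the supremum of the steps for which Algorithm 3.1, with $T=A$, $K=H$ and $E=\frac12\|\cdot\|^2$, converges weakly for every $u_0$ and every $\varphi$ with $S\neq\emptyset$. Then*
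$$2\alpha_A\leqslant\rho_A\leqslant4\alpha_A,\qquad\rho_{A\oplus A}=2\alpha_A .$$

*Proof.* The lower bounds follow from Theorems 2.1 and 3.1, since (2.3) passes to direct sums. The bound $\rho_A\leqslant4\alpha_A$ follows from Theorem 3.2.

For the remaining bound, identify $H\oplus H$ with $H_{\mathbb C}$. Take $b=0$ and $C=\mathbb C\xi$ with $\|\xi\|=1$. On $C$, iteration (3.6) is multiplication by $1-\rho\langle A\xi,\xi\rangle$. Convergence for every $\xi$ thus forces $W(A)\subset D_{\rho/2}$. ∎

**REMARK 3.2.** (i) Let $\dim H<\infty$, let $A$ be monotone, and put $Z=\ker(A+A^*)$. Cocoercivity requires $Ax=0$ for $x\in Z$. In contrast, $\alpha_A>0$ holds exactly when $\langle Ax,y\rangle=0$ for all $x,y\in Z$. Necessity follows by taking $\xi=x+iy$. For sufficiency, let $\xi'$ be the component of a unit vector $\xi$ orthogonal to $Z_{\mathbb C}$. Then $|\langle A\xi,\xi\rangle|\leqslant2\|A\|\|\xi'\|$, while $\operatorname{Re}\langle A\xi,\xi\rangle\geqslant\lambda\|\xi'\|^2$ for some $\lambda>0$.

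(ii) Under the equivalent conditions of Theorem 3.3, solvable problems with unbounded domain are also covered, with a step depending on the starting point. Take $z\in S$ and a closed ball $K$ about $z$ of radius greater than $(6B(z,u_0)/\beta)^{1/2}$. Let $\alpha$ be a mean cocoercivity constant on $K$, and let $\rho\leqslant\alpha\beta$. Add the indicator function of $K$ to $\varphi$. By (3.3), the resulting iterates and their weak cluster points lie in the interior of $K$. By convexity, they are iterates and solutions of the original problem.

## 4. Merit Functions

For $u\in\operatorname{dom}\varphi$, the merit function of [13, (4.1)–(4.2)] is
$$\Psi(u)=\sup_{w\in H}\big\{\langle Tu,u-w\rangle+\varphi(u)-\varphi(w)-B(w,u)\big\}\geqslant0 .$$
Put $r(u)=\operatorname{dist}(0,Tu+\partial\varphi(u))$. If $a\in Tu+\partial\varphi(u)$, the expression in braces is at most $\langle a,u-w\rangle-\frac\beta2\|u-w\|^2$. Therefore
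$$\Psi(u)\leqslant r(u)^2/(2\beta).\tag{4.1}$$

The classical rate estimates use the decrease of $B(z,u_n)$ at each step, which is not available here. Inequality (3.3) takes its place. The use of an error bound in part (ii) below follows Tseng [18].

**THEOREM 4.1.** *Under the hypotheses of Theorem 3.1, suppose that $E'$ is $\beta_1$-Lipschitz, and put*
$$C=\frac{1+\theta}{1-\theta}\,\frac{\beta_1}{\beta}\Big(\frac{\beta_1}\rho+L\Big)^2 .$$

(i) *We have $\sum_{n\geqslant1}\Psi(u_n)\leqslant\frac C{2\beta}\operatorname{dist}(u_0,S)^2$. In particular, $\Psi(u_n)\to0$ and $\min_{1\leqslant j\leqslant n}\Psi(u_j)=o(1/n)$.*

(ii) *Suppose also that there are $\tau,\delta>0$ such that $\operatorname{dist}(u,S)\leqslant\tau r(u)$ whenever $r(u)\leqslant\delta$. Then $(u_n)$ converges in norm to a solution at a geometric rate.*

*Proof.* We keep the notation of the proof of Theorem 3.1. By (3.2), $(q_n-q_{n+1})/\rho\in Tu_{n+1}+\partial\varphi(u_{n+1})$, so
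$$r(u_{n+1})\leqslant(\beta_1/\rho+L)\,d_n.\tag{4.2}$$
Put $t_n=\sum_{j\geqslant n}d_j^2$. Apply (3.3) with $u_n$ as the starting point, use $B(z,u_n)\leqslant\frac{\beta_1}2\|z-u_n\|^2$, and take the infimum over $z\in S$. This gives
$$t_n\leqslant\frac{1+\theta}{1-\theta}\,\frac{\beta_1}\beta\operatorname{dist}(u_n,S)^2.\tag{4.3}$$
Part (i) follows from (4.1), (4.2) and (4.3) with $n=0$.

For (ii), note that $r(u_n)\to0$. For large $n$, inequalities (4.2) and (4.3) therefore give
$$t_{n+1}\leqslant C\tau^2d_n^2=C\tau^2(t_n-t_{n+1}),\qquad\text{that is,}\qquad t_{n+1}\leqslant\frac{C\tau^2}{1+C\tau^2}\,t_n .$$
Hence $d_n\leqslant\sqrt{t_n}$ tends to zero geometrically, and $(u_n)$ converges at the same rate. The limit belongs to $S$ by Theorem 3.1(ii). ∎

**REMARK 4.1.** By (4.1), the hypothesis of (ii) follows from any bound $\operatorname{dist}(u,S)^2\leqslant c\,\Psi(u)$, such as that of [13, Theorem 4.2]. It also holds when $\dim H<\infty$, $T$ is affine and $\varphi$ is polyhedral. In that case $(T+\partial\varphi)^{-1}$ is a polyhedral multifunction, and such maps are locally upper Lipschitz [15]. Thus, for every matrix with $\alpha_A>0$ and every step $\rho<2\alpha_A$, the projection method converges geometrically on all solvable problems over polyhedra.

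**REMARK 4.2.** Inequality (2.6) was used only to pass from (d) to (a) in Theorem 3.3. We do not know whether (d) implies (b) for every infinitely differentiable monotone operator.

## REFERENCES

[1] K. J. ARROW, L. HURWICZ AND H. UZAWA, Studies in Linear and Non-Linear Programming, Stanford University Press, 1958.

[2] H. H. BAUSCHKE, J. V. BURKE, F. R. DEUTSCH, H. S. HUNDAL AND J. D. VANDERWERFF, A new proximal point iteration that converges weakly but not in norm, Proc. Amer. Math. Soc. **133** (2005), 1829–1835.

[3] H. H. BAUSCHKE AND P. L. COMBETTES, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] M. N. BÙI AND P. L. COMBETTES, Bregman forward-backward operator splitting, Set-Valued Var. Anal. **29** (2021), 583–603.

[5] G. COHEN, Auxiliary problem principle extended to variational inequalities, J. Optim. Theory Appl. **59** (1988), 325–333.

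[6] S. S. DU AND W. HU, Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity, Proc. AISTATS, 2019.

[7] I. EKELAND, On the variational principle, J. Math. Anal. Appl. **47** (1974), 324–353.

[8] N. EL FAROUQ, Pseudomonotone variational inequalities: convergence of the auxiliary problem method, J. Optim. Theory Appl. **111** (2001), 305–326.

[9] J.-P. FRANÇOISE AND Y. YOMDIN, Bernstein inequalities and applications to analytic geometry and differential equations, J. Funct. Anal. **146** (1997), 185–205.

[10] G. GLAESER, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier **13** (1963), 203–210.

[11] T. HOLDING AND I. LESTAS, Stability and instability in saddle point dynamics, Parts I and II, IEEE Trans. Automat. Control **66** (2021), 2933–2960.

[12] G. M. KORPELEVICH, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody **12** (1976), 747–756.

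[13] M. A. NOOR, Merit function for variational-like inequalities, Math. Inequal. Appl. **3** (2000), 117–128.

[14] A. RENAUD AND G. COHEN, An extension of the auxiliary problem principle to nonsymmetric auxiliary operators, ESAIM Control Optim. Calc. Var. **2** (1997), 281–306.

[15] S. M. ROBINSON, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. **14** (1981), 206–214.

[16] R. T. ROCKAFELLAR, Characterization of the subdifferentials of convex functions, Pacific J. Math. **17** (1966), 497–510.

[17] J. M. RUIZ, The Basic Theory of Power Series, Vieweg, 1993.

[18] P. TSENG, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math. **60** (1995), 237–252.

[19] J. C. WILLEMS, Dissipative dynamical systems, Parts I and II, Arch. Rational Mech. Anal. **45** (1972), 321–393.

[20] C. ZĂLINESCU, A critical view on invexity, J. Optim. Theory Appl. **162** (2014), 695–704.

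[21] L. C. ZENG, L. J. LIN AND J. C. YAO, Auxiliary problem method for mixed variational-like inequalities, Taiwanese J. Math. **10** (2006), 515–529.

[22] D. L. ZHU AND P. MARCOTTE, Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities, SIAM J. Optim. **6** (1996), 714–726.
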